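# Clustering That Needs No Selective Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classical tests and confidence intervals for a difference in means fail when the groups come from a standard clustering of the same data. Selective inference keeps the clustering algorithm and corrects the inference. We ask whether one can instead keep the classical inference and change the algorithm. We show that one can, with exact conditional validity for every sample size and every matrix of means, and we determine the cost. On a Gaussian mixture, a limiting joint distribution of observations and labels is compatible with exact classical intervals if and only if no translation of the clusters lowers the differential entropy of the pooled data. For two equally likely components that are $\delta$ standard deviations apart, the best misclassification rate compatible with the Wald test is $(1+o(1))\sqrt{2\log\delta}/\delta$ as $\delta\to\infty$. Classical intervals force a rate of at least $22.7\%$ at every separation, even if they are widened by a factor $o(\sqrt n)$. This constant is sharp.

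## 1 Introduction

Analysts often cluster a data set and then compare the means of the clusters that they found. Gao, Bien and Witten (2024) studied this practice under the model

$$X_i\sim N_q(\mu_i,I_q)\quad\text{independently},\qquad i=1,\dots,n,\tag{1}$$

where the means are unrestricted and we have scaled the known variance to one. Let $\mathbf X$ and $\boldsymbol\mu$ be the matrices with rows $X_i$ and $\mu_i$. For two clusters $\mathcal C_1,\mathcal C_2$, put $\nu=1_{\mathcal C_1}/|\mathcal C_1|-1_{\mathcal C_2}/|\mathcal C_2|$, so that $\mathbf X^T\nu$ is the difference in empirical means. The Wald p-value for $H_0:\boldsymbol\mu^T\nu=0$ is

$$p_{\rm Wald}=\mathbb P\big(\|\nu\|\,\chi_q\ge\|\mathbf x^T\nu\|\big).$$

Gao et al. showed that this p-value is far too small after hierarchical clustering, and that sample splitting does not repair it. Their remedy uses the data set $\mathbf x'(\phi)$ in which the two clusters have been translated along $\mathbf x^T\nu$ until their means are at distance $\phi$. They truncate the null distribution to

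$$\hat{\mathcal S}=\{\phi\ge0:\ \text{clustering }\mathbf x'(\phi)\text{ returns }\mathcal C_1\text{ and }\mathcal C_2\}.$$

If $\hat{\mathcal S}$ were always the whole half-line, then their p-value would equal the Wald p-value. *Is there an accurate clustering algorithm for which this happens?* This seems unlikely, since the algorithm would have to keep returning the same two clusters while their means are pushed together.

In this paper, we show that such algorithms exist, and we determine how accurate they can be. The key idea is that misclassified observations are useful. They move with the cluster to which they were assigned, so they leave a record of the separation that survives translation. An entropy inequality says exactly how much misclassification is needed. The answer is very different for tests and for confidence intervals: the necessary error vanishes as the separation grows for the former, and stays above $22.7\%$ for the latter.

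Existing methods for conditional inference after clustering change either the reference distribution or the data used for testing. The first group builds on Fithian, Sun and Taylor (2014), and includes extensions of Gao et al. to $k$-means (Chen and Witten, 2023), unknown variance (Yun and Barber, 2023) and unknown covariance (Chen and Gao, 2026). The second group clusters one noisy version of the data and tests on another (Neufeld et al., 2024; Leiner et al., 2025; Dharamshi, Zou and Witten, 2026). Neufeld, Perry and Witten (2026) review the area, and note that classical intervals have nearly nominal *unconditional* coverage when the signal is strong. Russo and Zou (2020) bound unconditional selection bias from above by a mutual information. We are not aware of earlier work on which clusterings leave the classical conditional distribution intact, or of lower bounds on their error.

Selecting by a statistic that is independent of the test statistic is an old idea (Läuter, 1996; Bourgon, Gentleman and Huber, 2010). Here, each candidate partition must ignore a different statistic. This resembles impartial selection in voting, where no candidate may influence their own chance of winning (Alon et al., 2011).

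Section 2 identifies the algorithms that need no correction, and Section 3 characterizes their accuracy. Section 4 treats approximate validity and deterministic algorithms. Section 5 is a discussion, and the proofs are in the appendix.

## 2 Invariant clustering algorithms

### 2.1 When does the correction vanish?

A *labelling* is a vector $z\in\{1,\dots,K\}^n$ that uses every label. A possibly randomized *algorithm* is a family of measurable functions $w_z\ge0$ with $\sum_zw_z\le1$. On input $\mathbf x$, it returns $\hat z=z$ with probability $w_z(\mathbf x)$. With the remaining probability it reports a single cluster, and nothing is tested. Unlabelled partitions are covered by numbering their clusters in a fixed way. Statements conditional on $\hat z=z$ refer to labellings of positive probability.

For $v=(v_1,\dots,v_K)\in(\mathbb R^q)^K$, let $\mathbf x^{z,v}$ have rows

$$x_i+v_{z_i}-\bar v,\qquad \bar v=n^{-1}\textstyle\sum_iv_{z_i}.$$

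This translates the clusters and preserves the grand mean. For $K=2$ and $\mathbf x^T\nu\ne0$, the data set $\mathbf x'(\phi)$ is the one of this form whose difference in means is $\phi\,\mathbf x^T\nu/\|\mathbf x^T\nu\|$.

**Definition 1.** An algorithm is *shift-invariant* if $w_z(\mathbf x^{z,v})=w_z(\mathbf x)$ for all $z$, $v$ and $\mathbf x$. For $K=2$, it is *ray-invariant* if $w_z(\mathbf x'(\phi))=w_z(\mathbf x)$ for all $z$, all $\phi>0$ and all $\mathbf x$ with $\mathbf x^T\nu\neq0$.

For a deterministic algorithm, ray-invariance says that $\hat{\mathcal S}$ always contains $(0,\infty)$.

**Proposition 1.** *The following equivalences hold under (1), up to changing each $w_z$ on a null set.*

*(a) An algorithm is shift-invariant if and only if, for all $\boldsymbol\mu$ and $z$, conditioning on $\hat z=z$ does not change the joint distribution of the differences between the empirical means of the groups defined by $z$. Classical tests and confidence sets for these differences are then exact given $\hat z$.*

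*(b) For $K=2$, an algorithm is ray-invariant if and only if the selective p-value of Gao et al. equals $p_{\rm Wald}$ almost surely. In that case, $p_{\rm Wald}$ is uniform given $\hat z=z$ whenever $\boldsymbol\mu^T\nu=0$.*

Appendix A.1 contains the proof. The null sets affect none of our lower bounds.

### 2.2 An example

Let $q=1$, and divide the observations into fixed triples. Assign a whole triple to cluster 1 if its median is nearer to its maximum than to its minimum, and to cluster 2 otherwise. Translating the resulting clusters changes no difference within a triple, so this algorithm is shift-invariant.

Suppose that the data come from two distant, equally likely components. Three quarters of the triples contain both components, and each of these is assigned according to its majority. The others are assigned at random. The misclassification rate is therefore about $\frac34\cdot\frac13+\frac14\cdot\frac12=\frac38$. Thus exact classical inference is compatible with doing better than chance.

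## 3 The accuracy of invariant algorithms

Validity is always required for every $\boldsymbol\mu$. To measure accuracy, we draw the $\mu_i$ independently from a distribution with finite support. Then $X_1,X_2,\dots$ are independent with a Gaussian mixture density $f$. We hold $f$, $q$ and $K$ fixed as $n\to\infty$.

### 3.1 An entropy characterization

Let $\hat P_n$ be the empirical distribution of the pairs $(X_i,\hat z_i)$. Let $P$ be the distribution of a pair $(X,Z)\in\mathbb R^q\times\{1,\dots,K\}$ with $X\sim f$. A sequence of algorithms *attains* $P$ if it returns a labelling with probability tending to one, and $\hat P_n\to P$ weakly in probability. Writing $h$ for differential entropy, define

$$D_P(v)=h(X+v_Z)-h(X).$$

**Theorem 1.** *(a) Shift-invariant algorithms can attain $P$ if and only if*

$$D_P(v)\ge0\quad\text{for all }v.\tag{2}$$

*Moreover, for any sequence of shift-invariant algorithms, almost surely every limit point of $\hat P_n$ satisfies (2).*

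*(b) Let $q=1$ and $K=2$. Suppose that both labels have positive probability and that $b=\mathbb E[X\mid Z=1]-\mathbb E[X\mid Z=2]>0$. Ray-invariant algorithms can attain $P$ if and only if $D_P(v)\ge0$ whenever $v_1-v_2>-b$.*

The proof is in Appendix A.2. The algorithms are rejection samplers. They propose $z$ with probability $\Pi_z(\mathbf x)$, and accept it with probability

$$\inf_v\Pi_z(\mathbf x^{z,v})\big/\Pi_z(\mathbf x),$$

where the infimum is over the relevant translations. This is exactly invariant for any proposal. The work lies in designing an accurate proposal that is almost always accepted.

If $Z$ is a nonconstant function of $X$, then a translation that makes two clusters overlap lowers the entropy. Hence (2) excludes every nontrivial partition of the feature space: the labels must remain noisy in the limit.

### 3.2 Two Gaussian clusters

Let $K=2$, write the labels as $\pm1$, and take

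$$\mu_i=\lambda\zeta_ie_1,\qquad\lambda=\delta/2,\tag{3}$$

where the $\zeta_i$ are independent uniform signs and $e_1$ is the first coordinate vector. Let $\mathrm{err}$ be the fraction of misclassified observations, minimized over the two namings of the clusters. Set $\mathrm{err}=1/2$ if a single cluster is reported.

Let $R_{\rm shift}(\delta)$ and $R_{\rm ray}(\delta)$ be the infima of $\limsup_n\mathbb E[\mathrm{err}]$ over sequences of shift-invariant and ray-invariant algorithms. Put $H_b(\epsilon)=-\epsilon\log\epsilon-(1-\epsilon)\log(1-\epsilon)$, and let $\epsilon^*\approx0.227$ be the root in $(0,1/2)$ of

$$H_b(\epsilon)=(1-\epsilon)\log2.$$

**Theorem 2.** *The following hold under (3), for every $q$.*

*(a) For every $\delta>0$,*

$$R_{\rm shift}(\delta)=\inf\Big\{\tfrac12-\tfrac12\mathbb E_P\big[Z\tanh(\lambda e_1^TX)\big]:\ P\text{ satisfies (2)}\Big\}\ \ge\ \epsilon^*.$$

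*Furthermore, $R_{\rm shift}(\delta)\to\epsilon^*$ as $\delta\to\infty$.*

*(b) As $\delta\to\infty$, $R_{\rm ray}(\delta)=(1+o(1))\sqrt{2\log\delta}/\delta$.*

The proof is in Appendix A.4. To see where $\epsilon^*$ comes from, note that about $e^{nH_b(\epsilon)}$ labellings have error $\epsilon$. An algorithm with this error therefore gives its typical output probability at least about $e^{-nH_b(\epsilon)}$. Now push the clusters together until their correctly labelled parts coincide. There are $2^{(1-\epsilon)n}$ labellings that lead to the same configuration, and each must keep its probability. This forces $H_b(\epsilon)\ge(1-\epsilon)\log2$. The same equation arises for write-once memories (Rivest and Shamir, 1982).

Tests escape this barrier because the misclassified observations pull the empirical means together. The ray ends when those means are equal, and at that point the correctly labelled parts are still about $2\epsilon\delta$ apart.

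## 4 Extensions

### 4.1 Conservative and approximate validity

The lower bounds do not require invariance. They hold under much weaker forms of validity.

**Theorem 3.** *Consider any sequence of algorithms with $K=2$. Fix $\delta>0$, and evaluate $\mathrm{err}$ under (3).*

*(a) Suppose that there are $\beta>0$ and $1\le r_n=o(\sqrt n)$ such that*

$$\mathbb P_{\boldsymbol\mu}\big(\|\mathbf X^T\nu-\boldsymbol\mu^T\nu\|\le r_n\|\nu\|\ \big|\ \hat z=z\big)\ge\beta\quad\text{for all }\boldsymbol\mu\text{ and }z.$$

*Then $\mathbb P(\mathrm{err}\le\epsilon)\to0$ for every $\epsilon<\epsilon^*$. For a shift-invariant algorithm, and for all $n$ and $\delta$,*

$$\mathbb P(\mathrm{err}\le\epsilon)\le2(n+1)\exp\big\{-n[(1-\epsilon)\log2-H_b(\epsilon)]\big\}.\tag{4}$$

*(b) Suppose that $\mathbb P_{\boldsymbol\mu}(p_{\rm Wald}\le\alpha\mid\hat z=z)\le L_n\alpha$ for all $\alpha$, all $z$ and all $\boldsymbol\mu$ with $\boldsymbol\mu^T\nu=0$, where $L_n=e^{o(n)}$. Then $\mathbb P(\mathrm{err}\le\epsilon)\to0$ whenever*

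$$H_b(\epsilon)<(1-2\epsilon)\,\Phi(-\epsilon\delta),$$

*where $\Phi$ is the standard normal distribution function.*

The proof is in Appendix A.3. By part (a), any algorithm whose error stays below $22.7\%$ drives the worst-case conditional coverage of the classical confidence ball to zero. Multiplying the radius by $o(\sqrt n)$ does not help.

Part (b) with $L_n=1$ covers every algorithm after which the Wald test controls the selective type I error rate, as in Definition 1 of Gao et al. At $\delta=7$, the largest separation in their simulations, it forces an error of at least $7\%$ under (3). The Bayes error is about $0.02\%$.

Part (b) does use very small values of $\alpha$, and it has to. Take any algorithm, and retain its output only if $p_{\rm Wald}\le2^{-n}n^{-2}$. With probability $1/n$, return a uniformly random labelling instead. The conditional type I error is then at most $\alpha+1/n$, and an accurate algorithm loses no accuracy in the limit if $\delta$ is large. Part (a), in contrast, needs only a single coverage level.

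### 4.2 Deterministic algorithms with unknown centers

The algorithms in Theorem 1 are randomized and are tuned to $f$. Both features can be removed when the components are well separated. In this subsection, $\mu_i=c+\zeta_i\theta$ for unknown $c,\theta\in\mathbb R^q$. We put $\delta=2\|\theta\|$ and $\rho_n=\sqrt q+2\sqrt{\log n}$.

For tests, a small change to hierarchical clustering suffices.

**Algorithm 1.** Fix $k\le n/2$.

1. Divide observations $k+1,\dots,n$ into two clusters by single linkage.
2. Add observations $1,\dots,k$ to the cluster that contains observation $n$.
3. Return the result if Steps 1 and 2 give the same result on $\mathbf x'(\phi)$ for every $\phi>0$. Otherwise, report a single cluster.

Step 3 amounts to $O(n^2)$ quadratic inequalities in $\phi$, as in Section 3.4 of Gao et al.

**Proposition 2.** *Algorithm 1 is ray-invariant. If $k\to\infty$ and $\delta\ge40\rho_nn/k$, then $\mathbb P(\mathrm{err}\le k/n)\to1$.*

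For intervals, a deterministic algorithm can match the threshold in (4).

**Proposition 3.** *For every $\epsilon>\epsilon^*$, there are deterministic shift-invariant algorithms that always return two clusters and satisfy $\mathbb P(\mathrm{err}\le\epsilon)\to1$, uniformly over all $c$ and $\theta$ with $\delta\ge14\rho_n$.*

Appendices A.5 and A.6 contain the proofs.

## 5 Discussion

Using the same data for clustering and for classical inference can be exactly valid, but the cost in accuracy is high. Our constructions are meant to locate this limit, and we do not propose them as replacements for standard clustering. The lower bounds support the approach of Gao et al.: anyone who wants accurate clusters and conditionally valid intervals must change the inference, however the algorithm is designed or randomized.

Three questions remain open. We do not know whether deterministic algorithms attain every distribution in Theorem 1. For algorithms that make the Wald test conservative rather than exact, we have determined the optimal error only as $\delta\to\infty$. Finally, Theorem 1 reduces the optimal error for $K>2$ to a convex program, which we have not solved in closed form.

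## Appendix A: Proofs

We use standard facts about entropy $H$, mutual information $I$, relative entropy $\mathrm{KL}$ and types, as in Cover and Thomas (2006). Logarithms are natural.

### A.1 Proof of Proposition 1

(a) Fix $z$ and write $\mathbf X=T+S$, where $T$ is the orthogonal projection of $\mathbf X$ onto the space of translations $\mathbf x^{z,v}-\mathbf x$. Then $T$ is equivalent to the differences in empirical means. Also, $T$ and $S$ are independent Gaussians whose means vary separately.

Given $\hat z=z$, the density of $T$ at $t$ is multiplied by a factor proportional to $\mathbb E\,w_z(S+t)$. Shift-invariance makes this factor constant. Conversely, suppose that it is almost everywhere constant for every mean of $S$. By continuity in that mean, for almost all $(t,t')$ we have $\mathbb E[w_z(S+t)-w_z(S+t')]=0$ for all means. Completeness of the Gaussian location family gives invariance almost everywhere.

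(b) The selective p-value is the null survival function of $\|\mathbf X^T\nu\|$ given $\hat z=z$, $S$ and the direction of $\mathbf X^T\nu$. This conditional law has density proportional to $w_z(\mathbf x'(\phi))$ times the density of $\|\nu\|\chi_q$. Ray-invariance therefore gives both assertions.

Conversely, if the two p-values agree, then $p_{\rm Wald}$ is uniform under this conditional law. The law must then be that of $\|\nu\|\chi_q$, so $w_z(\mathbf x'(\phi))$ is almost everywhere constant in $\phi$. ∎

### A.2 Proof of Theorem 1

Write

$$\gamma_k(x)=P(Z=k\mid X=x),\qquad p_k=f\gamma_k,\qquad f_v=\textstyle\sum_kp_k(\cdot-v_k).$$

Let $V=-\log f$ and $\psi=\nabla V$. Since $V$ is $\|x\|^2/2$ minus a log-sum-exp of affine functions, its derivatives of order at least two are bounded. Also, $\mathbb E\nabla^2V=\mathbb E\psi\psi^T$ is positive definite. Put $Q_P(v)=\frac12\mathbb E[v_Z^T\nabla^2V(X)v_Z]$.

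Let $\mathcal V$ be the set of all $v$ in part (a), and the set $\{v:v_1-v_2>-b\}$ in part (b). In both cases, $\mathcal V$ contains a neighborhood of zero.

**Lemma A.1.** *We have*

$$D_P(v)=H(Z\mid X)-H(Z\mid X+v_Z)=\mathbb E[V(X+v_Z)-V(X)]-\mathrm{KL}(f_v\|f).\tag{A.1}$$

*This quantity is concave in $P$. It is continuous in $P$ in total variation, uniformly in $v$. Uniformly in $P$,*

$$D_P(v)=\mathbb E[v_Z^T\psi(X)]+Q_P(v)-\mathrm{KL}(f_v\|f)+O(\|v\|^3).\tag{A.2}$$

*If $D_P\ge0$ near zero, then $\int\psi p_k=0$ for all $k$, and $\mathrm{KL}(f_v\|f)\le Q_P(v)+O(\|v\|^3)$ near zero.*

*Proof.* The first equality in (A.1) holds because $h(X+v_Z\mid Z)=h(X\mid Z)$. The second holds because $h(f_v)=\int f_vV-\mathrm{KL}(f_v\|f)$. Concavity follows from that of $h$.

For continuity, recall that $H(Z\mid W)$ is the infimum of $-\mathbb E\log\beta_Z(W)$ over label probabilities $\beta_k(\cdot)$. Requiring $\beta_k\ge\eta$ changes the infimum by at most $-\log(1-K\eta)$, and the restricted infimum is Lipschitz in total variation.

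Taylor's theorem gives (A.2). Since $\mathrm{KL}\ge0$, nonnegativity of $D_P$ near zero forces the linear term to vanish, and the last assertion follows. ∎

#### Necessity

Fix $v$ and a density $g$. Let $\mathcal L_n=\prod_ig([\mathbf X^{\hat z,v}]_i)/f(X_i)$, with $\mathcal L_n=0$ if no labelling is returned. By invariance and a change of variables,

$$\mathbb E\mathcal L_n=\sum_z\int w_z(\mathbf x)\,g^{\otimes n}(\mathbf x^{z,v})\,d\mathbf x=\int\sum_zw_z(\mathbf x)\,g^{\otimes n}(\mathbf x)\,d\mathbf x\le1.$$

By the Borel–Cantelli lemma, almost surely $\mathcal L_n\le n^2$ eventually.

Apply this to all rational $v$ and all $g\propto\exp\{\chi(x)-\|x\|^2/2\}$, with $\chi$ in a countable, uniformly dense set of compactly supported continuous functions. The empirical distribution of the $X_i$ converges to $f$, together with its second moments. Hence every limit point $P$ of $\hat P_n$ satisfies

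$$\mathbb E_P\log g(X+v_Z-\mathbb Ev_Z)\le-h(X).$$

By the Donsker–Varadhan variational formula, the supremum of the left side over $g$ is $-h(X+v_Z)$. Thus $D_P(v)\ge0$ for rational $v$. This extends to all $v$, because the law of $(X+v_Z,Z)$ is continuous in $v$ in total variation.

For part (b), multiply $\mathcal L_n$ by the indicator that the difference in empirical means is positive both before and after the translation. The bound on $\mathbb E\mathcal L_n$ still holds. Along a subsequence on which $\hat P_n\to P$ almost surely, the indicator is eventually one for each $v\in\mathcal V$. The same argument applies.

#### Sufficiency: reduction to a regular distribution

Call a smooth function *tame* if it and all its derivatives grow at most polynomially. Adding a common vector to all the $v_k$ does not change $D_P(v)$, so we may normalize $v$ as convenient.

**Lemma A.2.** *Suppose that $D_P\ge0$ on $\mathcal V$. Then there are distributions $P^*$ with marginal $f$, arbitrarily close to $P$ in total variation, such that:*

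1. *the functions $\gamma_k^*$ are tame and bounded away from zero;*
2. *for some $c>0$, $D_{P^*}(v)\ge c\min(\|v\|^2,1)$ for all $v\in\mathcal V$ with $\sum_kv_k=0$;*
3. *in part (b), the difference in means $b^*$ lies in $(0,b)$.*

*Proof.* Fix a small $\kappa>0$, and let $\eta\to0$. Let $\tilde p_k(x)$ be the joint density of $((1-\eta)X+\eta N,Z)$, where $N$ is an independent standard normal vector. Put $\tilde f=\sum_k\tilde p_k$.

A component of $f$ with center $m$ becomes one with center $(1-\eta)m$ and variance $\omega=1-2\eta(1-\eta)$. The ratio of the new density to the old is at most $\omega^{-q/2}\exp\{\eta^2\|m\|^2/(2-2\omega)\}$, which tends to one. Hence

$$g=\{f-(1-\kappa)\tilde f\}/\kappa$$

is a density with $g\ge f/2$ for small $\eta$.

Fix a smooth, compactly supported $\xi:\mathbb R^q\to\mathbb R^q$ with $\int\psi\xi^T=I_q$. Define

$$p_k^*=(1-\kappa)\tilde p_k+\kappa(g/K+\theta_k^T\xi),$$

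where $\theta_k$ is chosen to make $\int\psi p_k^*=0$. Since $\int\psi f=0$, we have $\sum_k\theta_k=0$, so $\sum_kp_k^*=f$. Since $\int\psi p_k=0$, we have $\theta_k\to0$. Therefore $p_k^*\ge\kappa f/(4K)$ for small $\eta$.

Each derivative of the $N(0,\eta^2I_q)$ density is bounded by a multiple of the $N(0,2\eta^2I_q)$ density, and $(1-\eta)^2+2\eta^2<1$. Thus each derivative of $\tilde p_k$ is $O(f)$. This proves property 1.

As $\eta\to0$, $P^*$ tends in total variation to $(1-\kappa)P+\kappa P^0$, where under $P^0$ the label is uniform and independent of $X$. In part (b), $b=\mathrm{Cov}(X,1\{Z=1\})/\mathrm{Var}(1\{Z=1\})$. Mixing with $P^0$ multiplies the numerator by $1-\kappa$ and does not decrease the denominator. This proves property 3.

For property 2, put $g_v=\sum_k(g/K+\theta_k^T\xi)(\cdot-v_k)$. When $\sum_kv_k=0$, the linear terms in the expansion of $\sum_kg(\cdot-v_k)$ cancel. Hence, for $\|v\|\le1$ and uniformly in small $\eta$,

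$$\mathrm{KL}(g_v\|g)\le2\int(g_v-g)^2/f\le C_\kappa\big(\|v\|^4+\|\theta\|^2\|v\|^2\big).$$

Joint convexity of relative entropy and data processing give

$$\mathrm{KL}(f_v^*\|f)\le(1-\kappa)\,\mathrm{KL}(f_{v/(1-\eta)}\|f)+\kappa\,\mathrm{KL}(g_v\|g).$$

Apply Lemma A.1 to $P$ and $P^*$, and use $Q_{P^*}\to(1-\kappa)Q_P+\kappa Q_{P^0}$. Near zero, we obtain

$$D_{P^*}(v)\ge\kappa Q_{P^0}(v)-o(1)\|v\|^2-C_\kappa\|v\|^3,$$

where $o(1)$ refers to $\eta\to0$. The form $Q_{P^0}$ is positive definite. So property 2 holds on a ball $\|v\|\le t_1$ whose radius does not depend on $\eta$.

Outside this ball, continuity and concavity give $D_{P^*}(v)\ge\kappa D_{P^0}(v)-o(1)$, uniformly on $\mathcal V$. Here $D_{P^0}(v)=I(Z;X+v_Z)$. Two of the $v_k$ are at least a fixed distance apart, so Pinsker's inequality bounds this mutual information away from zero. ∎

#### Sufficiency: construction of the algorithm

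By a diagonal argument, it suffices to attain $P^*$. We drop the star but keep the original set $\mathcal V$.

**Step 1: scores.** Parametrize $\{v:\mathbb Ev_Z=0\}$ by $v_k=A_kt$, where $t\in\mathbb R^d$ and $d=q(K-1)$. Write $\mathbf x(t)=\mathbf x^{z,At}$. Its rows are $x_i+(A_{z_i}-\bar A)t$, where $\bar A=n^{-1}\sum_iA_{z_i}$.

For a function $\chi(x,k)$, let $\partial\chi=A_k^T\nabla_x\chi$. Define

$$s=-\partial\log p,\qquad\ell=\partial\log\gamma,\qquad a=\mathbb E[s\mid X],\qquad r=s-a,\qquad g=\partial V-a=\ell+r.$$

These functions are tame. They have mean zero, because $\mathbb Es=0$ and $\int\psi p_k=0$. For tame $\chi$, integration by parts gives $\mathbb E\,\partial\chi=\mathbb E[\chi s]$. In particular,

$$J:=\mathbb E[gs^T]=\mathbb E[A_Z^T\nabla^2V A_Z]-\mathbb E[aa^T].$$

The gradient of $f_{At}$ at $t=0$ is $fa$. Apply Fatou's lemma to the nonnegative integrand $f_v\log(f_v/f)-f_v+f$ to get

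$$\liminf_{\varepsilon\to0}\varepsilon^{-2}\,\mathrm{KL}(f_{\varepsilon At}\|f)\ge\tfrac12\mathbb E(t^Ta)^2.$$

By (A.2) and property 2, $J$ is therefore positive definite.

Write $\Sigma_\chi=\mathbb E[\chi\chi^T]$, and put

$$u=g-\mathbb E[g\mid X]=(A_Z-\mathbb E[A_Z\mid X])^T\psi(X).$$

If $t^Tu=0$, then $(A_kt-A_lt)^T\psi$ vanishes identically for all $k,l$, which forces $t=0$. Thus $\Sigma_u$ is positive definite. Write $r=Bu+m$ for a matrix $B$, with $\mathbb E[mu^T]=0$. Both $u$ and $m$ have mean zero given $X$, and

$$\mathbb E[us^T]=\Sigma_uB^T,\quad\mathbb E[ms^T]=\Sigma_m,\quad\mathbb E[rs^T]=\Sigma_r,\quad\mathbb E[\ell s^T]=J-\Sigma_r.\tag{A.3}$$

**Step 2: a compensating factor.** Let $G_\chi=n^{-1/2}\sum_i\chi(x_i,z_i)$ and $G=(G_u,G_m,G_g)$. With $\varphi_\Sigma$ the $N(0,\Sigma)$ density, define

$$\Lambda(U,M,W)=\frac{\varphi_J(W)}{\varphi_{\Sigma_u}(U)}\exp\Big\{M^TJ^{-1}W-\tfrac12W^TJ^{-1}\Sigma_mJ^{-1}W\Big\}.$$

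Expanding the quadratics and using $\Sigma_r=B\Sigma_uB^T+\Sigma_m$ gives

$$\log\frac{\Lambda(U+\Sigma_uB^T\tau,\ M+\Sigma_m\tau,\ W+J\tau)}{\Lambda(U,M,W)}=-\tau^T(W-BU-M)-\tfrac12\tau^T(J-\Sigma_r)\tau.\tag{A.4}$$

For independent $U\sim N(0,\Sigma_u)$ and $M\sim N(0,\Sigma_m)$, integrating first over $M$ and then over $U$ gives

$$\mathbb E\,\Lambda(U,M,U+y)=1\quad\text{for every }y.\tag{A.5}$$

**Step 3: the algorithm.** We use three proposals, which will handle small, moderate and large translations.

Let $\Gamma_z(\mathbf x)=\prod_i\gamma_{z_i}(x_i)$. Let $\Lambda_0$ be $\Lambda$ times a compactly supported Lipschitz cutoff with values in $[0,1]$, to be chosen below. The first proposal is

$$\Pi^1_z(\mathbf x)=\frac{\Gamma_z(\mathbf x)\Lambda_0(G)}{\max\{1,\mathcal N(\mathbf x)\}},\qquad\mathcal N(\mathbf x)=\sum_{z\in\{1,\dots,K\}^n}\Gamma_z(\mathbf x)\Lambda_0(G).$$

For the second, define label probabilities $\gamma^\theta_k(x)\propto\gamma_k(x)\exp\{\theta^Tr(x,k)\}$, and probabilities $\omega_j\propto e^{-\|j\|}$ on $\mathbb Z^d$. Set

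$$\Pi^2_z(\mathbf x)=\sum_j\omega_j\prod_i\gamma_{z_i}^{j/\sqrt n}(x_i).$$

For the third, let $\beta^v_k(y)=\{p_k(y-v_k)+\varepsilon_0\}/\{f_v(y)+K\varepsilon_0\}$, with $\varepsilon_0>0$ to be chosen below. Set

$$\Pi^3_z(\mathbf x)=n^{-K}\sum_{i_1,\dots,i_K}\ \prod_i\beta_{z_i}^{(x_{i_1},\dots,x_{i_K})}(x_i).$$

Each proposal is continuous in $\mathbf x$ and sums to at most one over $z$. For a small $\eta>0$, put

$$\Pi=(1-2\eta)\Pi^1+\eta\Pi^2+\eta\Pi^3,\qquad w_z(\mathbf x)=\inf_t\Pi_z(\mathbf x(t)).$$

In part (b), set $w_z(\mathbf x)=0$ unless $\mathbf x^T\nu>0$, and take the infimum only over $t$ with $\mathbf x(t)^T\nu>0$. Since $w_z\le\Pi_z$, this defines an algorithm. It is exactly shift-invariant in part (a) and exactly ray-invariant in part (b).

**Step 4: bounding the infimum.** Let $\mathbb Q$ be the law under which the $(x_i,z_i)$ are independent with distribution $P$. All statements in this step hold with $\mathbb Q$-probability tending to one. All labels are used, and $\bar A=O_P(n^{-1/2})$. In part (b), property 3 ensures that $At\in\mathcal V$ for every $t$ in the infimum.

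Fix $L>0$. We claim that $\Lambda_0$ and $\varepsilon_0$ can be chosen so that

$$w_z(\mathbf x)\ge(1-3\eta)\,\Gamma_z(\mathbf x)\Lambda(G)\quad\text{whenever }\|G\|\le L.\tag{A.6}$$

Put $t=\tau/\sqrt n$ and $\theta=j/\sqrt n$. Taylor's theorem, the law of large numbers and (A.3) give the following expansion, uniformly over $\|t\|,\|\theta\|\le1$:

$$\sum_i\log\frac{\gamma^\theta_{z_i}(x_i(t))}{\gamma_{z_i}(x_i)}=\tau^TG_\ell+j^TG_r+\tfrac12\tau^TJ\tau-\tfrac12(\tau-j)^T\Sigma_r(\tau-j)+\mathrm{rem},\tag{A.7}$$

where

$$|\mathrm{rem}|\le\{o_P(1)+C(\|t\|+\|\theta\|)\}(1+\|\tau\|^2+\|j\|^2).$$

Tameness controls the third derivatives. The linear term involving $\bar A$ is $O_P(\|\tau\|/\sqrt n)$, because $\nabla\log\gamma_Z(X)$ has mean zero. Note that $G_r=BG_u+G_m$ and $G_\ell=G_g-G_r$.

*Moderate translations.* Take $j$ to be a lattice point nearest to $\tau$. Since $J$ is positive definite, (A.7) provides constants $t_0,c>0$ such that

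$$\log\{\Pi^2_z(\mathbf x(t))/\Gamma_z(\mathbf x)\}\ge c\|\tau\|^2-C_L(1+\|\tau\|)$$

for $\|t\|\le t_0$ and $\|G\|\le L$. Hence there is a constant $\tau_0=\tau_0(L,\eta)$ such that $\eta\Pi^2_z(\mathbf x(t))\ge\Gamma_z(\mathbf x)\Lambda(G)$ for $\tau_0/\sqrt n\le\|t\|\le t_0$.

*Small translations.* Uniformly over $\|\tau\|\le\tau_0$, replacing $\mathbf x$ by $\mathbf x(t)$ changes $G$ by

$$(\Sigma_uB^T\tau,\ \Sigma_m\tau,\ J\tau)+o_P(1).$$

Choose the cutoff to equal one on a ball large enough to contain the resulting values. By (A.7) with $j=0$, $\log\Gamma_z$ changes by $\tau^TG_\ell+\frac12\tau^T(J-\Sigma_r)\tau+o_P(1)$. By (A.4), the change in $\log\Lambda(G)$ cancels this. The numerator of $\Pi^1_z(\mathbf x(t))$ is therefore $(1+o_P(1))\Gamma_z(\mathbf x)\Lambda(G)$.

Next, $\mathcal N(\mathbf x(t))$ is the expectation of $\Lambda_0(G_u,G_m,G_u+y)$ over fresh independent labels drawn from $\gamma(x_i(t))$, where $y$ does not depend on those labels. The vector $(G_u,G_m)$ is then a normalized sum of independent centered terms. Its covariance tends to $\mathrm{diag}(\Sigma_u,\Sigma_m)$ and the average third moments are bounded, uniformly in $\tau$.

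The functions $(U,M)\mapsto\Lambda_0(U,M,U+y)$ are bounded and Lipschitz, uniformly in $y$. Lyapunov's central limit theorem and (A.5) thus give $\mathcal N(\mathbf x(t))\le1+o_P(1)$, uniformly in $\tau$. So $(1-2\eta)\Pi^1_z(\mathbf x(t))$ is at least the right side of (A.6).

*Large translations.* If $\|t\|\ge t_0$ and $At\in\mathcal V$, then $D_P(At)\ge D_0$ for a constant $D_0>0$. By dominated convergence, we can choose $\varepsilon_0$ so that $\mathbb E\log\{1+K\varepsilon_0/p_Z(X)\}\le D_0/2$. For every $v$ with $D_P(v)\ge D_0$, the inequality $f_v(X+v_Z)\ge p_Z(X)$ and (A.1) give

$$\mathbb E\log\beta^v_Z(X+v_Z)\ge-H(Z\mid X+v_Z)-D_0/2\ge-H(Z\mid X)+D_0/2.$$

The function $\log\beta^v_k(y)$ is bounded and Lipschitz in $(y,v)$. The corresponding empirical averages therefore converge uniformly in $v$, and we may take $v_k=(A_k-\bar A)t$.

For each $k$, choose $i_k$ with $z_{i_k}=k$ and $x_{i_k}=o_P(1)$. This is possible because $p_k>0$. Then $x_{i_k}(t)=v_k+o_P(1)$, uniformly in $t$. Keep only this term of $\Pi^3$, and use $n^{-1}\log\Gamma_z\to-H(Z\mid X)$. We get

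$$\Pi^3_z(\mathbf x(t))\ge n^{-K}e^{nD_0/4}\,\Gamma_z(\mathbf x).$$

The three ranges together prove (A.6).

**Step 5: conclusion.** Under the algorithm, the pair $(\mathbf X,\hat z)$ has sub-probability density $w_z/\Gamma_z$ with respect to $\mathbb Q$. Under $\mathbb Q$, $G$ converges in distribution to $G_\infty=(U,M,U+Y)$. The Gaussian vectors $U,M,Y$ are independent, because $u$, $m$ and $\mathbb E[g\mid X]$ are uncorrelated. By (A.5), $\mathbb E\Lambda(G_\infty)=1$.

Let $F_n$ be the event that a labelling is returned and $\hat P_n$ is within $\eta$ of $P$ in bounded-Lipschitz distance. Since $\mathbb Q(F_n)\to1$, (A.6) gives

$$\liminf_n\mathbb P(F_n)\ge(1-3\eta)\,\mathbb E\big[\Lambda(G_\infty)1\{\|G_\infty\|<L\}\big].$$

This exceeds $1-4\eta$ for large $L$. Letting $\eta\to0$ slowly with $n$ completes the proof. ∎

### A.3 Proof of Theorem 3

For fixed $z$, put $T=\mathbf X^T\nu/\|\nu\|$ and $\theta=\boldsymbol\mu^T\nu/\|\nu\|$. Note that $\nu$ is proportional to $z-\bar z1$. We bound the probability that $\hat z$ and $\zeta$ differ in at most $\epsilon n$ places. The same bound applies to $-\hat z$, which accounts for a factor of two.

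**(a)** Adding $\nu d^T/\|\nu\|$ to $\boldsymbol\mu$ gives the likelihood ratio $\exp\{d^T(T-\theta)-\|d\|^2/2\}$. If $\|d\|\le r_n$, the coverage assumption shows that this multiplies $\mathbb P_{\boldsymbol\mu}(\hat z=z)$ by at least $\beta e^{-3r_n^2/2}$. At most $\lambda\sqrt n/r_n+1$ such steps lead from $\boldsymbol\mu=\lambda\zeta e_1^T$ to

$$\boldsymbol\mu'=\lambda(\zeta-z+\bar z1)e_1^T.$$

Hence $\mathbb P_{\boldsymbol\mu}(\hat z=z)\le C_n\mathbb P_{\boldsymbol\mu'}(\hat z=z)$ with $C_n=e^{o(n)}$. For a shift-invariant algorithm, this holds with $C_n=1$ for every $\lambda$.

The matrix $\boldsymbol\mu'$ depends only on $(\zeta-z,\bar z)$. With at most $\epsilon n$ disagreements, this pair takes at most $(n+1)2^{\epsilon n}e^{nH_b(\epsilon)}$ values. For each value, $z$ determines $\zeta$, and the probabilities $\mathbb P_{\boldsymbol\mu'}(\hat z=z)$ sum to at most one over $z$. Each $\zeta$ has probability $2^{-n}$, so the total is at most

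$$C_n(n+1)\,2^{-(1-\epsilon)n}e^{nH_b(\epsilon)}.$$

This proves both assertions.

**(b)** Let $\boldsymbol\mu^0=(I_n-\nu\nu^T/\|\nu\|^2)\boldsymbol\mu$, which satisfies the null hypothesis. Under $\boldsymbol\mu^0$, the conditional tail of $\|T\|$ is at most $L_n$ times that of $\chi_q$. Therefore

$$\mathbb P_{\boldsymbol\mu}(\hat z=z)\le L_n\,\mathbb E\big[e^{\|\theta\|\chi_q-\|\theta\|^2/2}\big]\,\mathbb P_{\boldsymbol\mu^0}(\hat z=z)\le e^{o(n)}\,\mathbb P_{\boldsymbol\mu^0}(\hat z=z).\tag{A.8}$$

The last step holds because the expectation is $O((1+\|\theta\|)^{q-1})$ and $\|\theta\|\le\lambda\sqrt n$.

We may discard the event $|\bar\zeta|>n^{-1/3}$. Fix a joint type, that is, an empirical distribution of the pairs $(\zeta_i,z_i)$, with a fraction $\epsilon'\le\epsilon$ of disagreements. Then

$$\mu_i^0=\lambda\{\zeta_i-\rho(z_i-\bar z)\}e_1,$$

where $1-\rho$ is the sum of the two within-cluster error rates. If $\Delta$ is the difference between the frequencies of the two kinds of disagreement, then

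$$0\le1-\rho=\frac{\epsilon'/2-\Delta^2}{1/4-\Delta^2}+o(1)\le2\epsilon+o(1).$$

Consider an auxiliary experiment. Draw the pairs $(\zeta_i,z_i)$ independently from the type, and draw $X_i\sim N_q(\mu_i^0,I_q)$ with the constants $\rho$ and $\bar z$ held fixed. The pairs $(1,1)$ and $(-1,-1)$ each have mass at least $1/2-\epsilon-o(1)$, and their means are $2\lambda(1-\rho)$ apart. The Bayes error for guessing $z_i$ from $X_i$ is thus at least

$$B_n=(1-2\epsilon)\Phi(-\epsilon\delta)-o(1).$$

By independence, no rule guesses all of $z$ with probability greater than $e^{-nB_n}$.

In this experiment, the type class has probability at least $(n+1)^{-4}$ and its members are equally likely. The average of $\mathbb P_{\boldsymbol\mu^0}(\hat z=z)$ over the class is therefore at most $(n+1)^4e^{-nB_n}$. The class has at most $2^ne^{nH_b(\epsilon)}$ members, and there are at most $(n+1)^4$ types. By (A.8), the total probability is at most $\exp\{n(H_b(\epsilon)-B_n)+o(n)\}$, which tends to zero. ∎

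### A.4 Proof of Theorem 2

Given $\mathbf X$ and $\hat z$, the $\zeta_i$ are independent with means $\tanh(\lambda e_1^TX_i)$. When a labelling is returned, it follows that

$$\mathrm{err}=\tfrac12-\tfrac12\Big|\int z\tanh(\lambda e_1^Tx)\,d\hat P_n\Big|+o_P(1).$$

Condition (2) is unaffected by replacing $Z$ with $-Z$. Theorem 1(a) and Fatou's lemma therefore give the formula for $R_{\rm shift}$.

The bound $R_{\rm shift}\ge\epsilon^*$ follows from (4). For the lower bound on $R_{\rm ray}$, apply Theorem 3(b) with $\epsilon=c\sqrt{2\log\delta}/\delta$ and $c<1$. Its condition holds for large $\delta$, because $H_b(\epsilon)=\delta^{-1+o(1)}$ and $\Phi(-\epsilon\delta)=\delta^{-c^2+o(1)}$.

For the upper bounds, we may take $q=1$, since applying an algorithm to the first column preserves both kinds of invariance. It suffices to consider translations $v_Z=tZ$, and we write $D_P(t)$. Let $\lambda\to\infty$ with $1/\lambda\le\epsilon\le1/4$. Call a quantity *negligible* if it is $O(e^{-c\lambda^2})$ for some $c>0$, uniformly in $t$ and $\epsilon$.

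**The distribution.** Let

$$X=S(\lambda+N),\qquad Z=\xi S,$$

where $N$ is standard normal, $\xi$ is a sign, and $S$ is a uniform sign independent of $(\xi,N)$. Under $P_0$, let $\xi$ be independent of $N$, with $\mathbb P(\xi=-1)=\epsilon$. Under $P_1$, let $\mathbb E[\xi\mid N]=-\sin N$.

Here $\psi(x)=x-\lambda\tanh(\lambda x)$. So $\mathbb E[Z\psi(X)]$ is positive and negligible under $P_0$, and tends to $-\mathbb E[N\sin N]<0$ under $P_1$. We can thus choose a negligible $\kappa>0$ such that $\mathbb E[Z\psi(X)]=0$ under

$$P=(1-\kappa)P_0+\kappa P_1.$$

Up to negligible terms, $P$ has misclassification rate $\epsilon$ and $b=2\lambda(1-2\epsilon)$.

We will use one consequence of Pinsker's inequality. Under $P_0$, suppose that the laws of $W$ given $\xi=1$ and given $\xi=-1$ are at total variation distance $\Delta$. Then

$$I(\xi;W)\ge2\epsilon(1-\epsilon)^2\Delta^2\ge\epsilon\Delta^2.\tag{A.9}$$

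**Translations with $|t|\le1$.** We have $V''(x)=1-\lambda^2\operatorname{sech}^2(\lambda x)$. By (A.1), $D_P(t)$ equals $t^2/2-\mathrm{KL}(f_v\|f)$ up to a negligible multiple of $t^2$.

Since $X+tZ=S(\lambda+N+t\xi)$, data processing bounds this relative entropy by $\mathrm{KL}(N+t\xi\,\|\,N)$. Under $P_0$, the latter equals

$$t^2/2-I(\xi;N+t\xi)\le t^2/2-\epsilon t^2/3,$$

by (A.9) with $\Delta=2\Phi(|t|)-1\ge0.68|t|$. Under $P_1$, it is at most the $\chi^2$ divergence, which is $O(t^2)$ with an absolute constant. Convexity now gives $D_P(t)\ge0$ for large $\lambda$.

**Translations with $|t|\ge1$.** By concavity and (A.1), $D_P\ge(1-\kappa)D_{P_0}-\kappa\log2$. It is enough to bound $D_{P_0}$ below by a constant multiple of $\epsilon$.

Work under $P_0$, and let $W=X+tZ$. We have $h(W)=h(N)+I(\xi,S;W)$ and $h(X)\le h(N)+\log2$. Hence $D_{P_0}(t)\ge I(\xi;W)-H(S\mid W,\xi)$. The inequality $H_b(p)\le2\sqrt{p(1-p)}\log2$ gives $H(S\mid Sy+N)\le e^{-y^2/2}\log2$ for every $y$. Thus

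$$D_{P_0}(t)\ge I(\xi;W)-\big\{(1-\epsilon)e^{-(\lambda+t)^2/2}+\epsilon e^{-(\lambda-t)^2/2}\big\}\log2.$$

The variable $|W|$ is within $|N|$ of $|\lambda+t\xi|$, and the two possible values of the latter differ by $2\min(|t|,\lambda)$. Thresholding $|W|$ therefore recovers $\xi$ unless $|N|\ge\min(|t|,\lambda)$. By (A.9), $I(\xi;W)\ge\epsilon/9$ for $|t|\ge1$. By Fano's inequality, $H_b(\epsilon)-I(\xi;W)$ is negligible for $|t|\ge\lambda/2$. Up to negligible terms, we conclude that

$$D_{P_0}(t)\ge\begin{cases}\epsilon/9,&1\le|t|\le\lambda/2,\\ H_b(\epsilon)-\epsilon\log2,&t\ge\lambda/2,\\ H_b(\epsilon)-(1-\epsilon)e^{-(\lambda+t)^2/2}\log2,&t\le-\lambda/2.\end{cases}$$

Since $H_b(\epsilon)\ge2\epsilon\log2$, only the last case needs further attention.

For part (a), fix $\epsilon\in(\epsilon^*,1/4)$. The last bound is at least $H_b(\epsilon)-(1-\epsilon)\log2>0$. So $P$ satisfies (2) for large $\lambda$.

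For part (b), take $\epsilon=\sqrt{(\log\lambda)/2}/\lambda$, which is $(1+o(1))\sqrt{2\log\delta}/\delta$. Only $t>-b/2$ is required, and there $\lambda+t\ge2\epsilon\lambda$ up to a negligible term. Since $e^{-2\epsilon^2\lambda^2}=1/\lambda\le\epsilon$, the last bound is at least $\epsilon\log2$ up to a negligible term. Theorem 1(b) completes the proof. ∎

### A.5 Proof of Proposition 2

Step 3 makes the algorithm ray-invariant. Write $\rho=\rho_n$. By Gaussian concentration, all the noise vectors have norm at most $\rho$ with probability at least $1-1/n$.

By symmetry, suppose that $\zeta_n=1$. Let $\mathcal G_0=\{1,\dots,k\}$, and let $\mathcal G_\pm$ be the true groups among the other observations. With probability tending to one, both groups are nonempty and the fraction of $\mathcal G_0$ with $\zeta_i=-1$ lies in $[1/3,2/3]$. Steps 1 and 2 then give the clusters $\mathcal G_0\cup\mathcal G_+$ and $\mathcal G_-$. Their difference in means is $g-g_0$, where

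$$g=\bar x_{\mathcal G_+}-\bar x_{\mathcal G_-},\qquad g_0=\frac{k}{k+|\mathcal G_+|}\,(\bar x_{\mathcal G_+}-\bar x_{\mathcal G_0}).$$

In the direction of $\theta$, the component of $g_0$ lies in $[k\delta/(4n),\,3\delta/4]$, and that of $g$ is at least $\delta-2\rho>3\delta/4$.

In $\mathbf x'(\phi)$, the vector $g_0$ is unchanged and $g$ becomes $g_0+\phi(g-g_0)/\|g-g_0\|$. Its component in the direction of $\theta$ is at least $k\delta/(4n)\ge10\rho$. Distances within $\mathcal G_+$ or $\mathcal G_-$ are at most $2\rho$, and distances between the two groups are at least $6\rho$. Single linkage therefore returns $\mathcal G_\pm$ for every $\phi>0$. Step 3 accepts, and only members of $\mathcal G_0$ can be misclassified. ∎

### A.6 Proof of Proposition 3

We may assume that $\epsilon<1/4$ and that $n$ is large. Put $m=n-1$, $k=\lfloor\epsilon n\rfloor-1$ and $\rho=\rho_n$.

A *pattern* is a pair $y,z\in\{\pm1\}^m$ that differ in exactly $k$ places, with $y_1=1$, such that the four *cells* defined by the values of $(y_i,z_i)$ are nonempty. Let $\mathcal B(y,z)$ be the set of $(x_1,\dots,x_m)$ for which there are $c,\theta,v\in\mathbb R^q$ with

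$$\|\theta\|\ge7\rho\qquad\text{and}\qquad\|x_i-c-y_i\theta-z_iv\|\le\rho\quad\text{for all }i.$$

Two patterns *conflict* if their sets intersect. Patterns with the same $y$ always conflict.

We claim that $(y,z)$ conflicts with at most $200\cdot2^{m-k}$ patterns $(y',z')$ with $y'\ne y$. At most $24$ patterns have the same four cells as $(y,z)$. For any other conflicting pattern, take a point in the intersection. Neither partition into cells refines the other. So, for each of the two patterns, two of its cell centers $c\pm\theta\pm v$ are within $4\rho$ of each other. That is, one of $v$, $v+\theta$ and $v-\theta$ has norm at most $2\rho$.

The rows are then within $3\rho$ of $c+y_i\theta$, of $c+(y_i-z_i)\theta$, or of $c+(y_i+z_i)\theta$, respectively. They form two or three groups of diameter at most $6\rho$, at distance at least $8\rho$ from one another. These groups are determined by the rows, so they are the same for both patterns.

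Two groups would imply $y=y'$. With three groups, $(y,z)$ allows two possible partitions. The cells of $(y',z')$ arise by splitting one of the three groups, of size at most $m-k$, and naming the four parts. This gives at most $2\cdot3\cdot2^{m-k}\cdot24$ patterns, which proves the claim.

We now use the standard random-ordering construction of an independent set. Order the patterns uniformly at random, and retain each one that precedes all those with which it conflicts. The retained sets are disjoint.

Suppose that $y$ has at least $m/3$ entries of each sign. Then it occurs in $N_y\ge\frac12\binom mk$ patterns. Each of these is retained with probability at least $1/(N_y+200\cdot2^{m-k})$, and these events are disjoint. Since $\epsilon>\epsilon^*$, we have $2^{m-k}/\binom mk\to0$. Hence some fixed ordering retains a pattern for a fraction $1-o(1)$ of all $y$.

Fix such an ordering. If the first $m$ rows lie in a retained set $\mathcal B(y,z)$, return the labelling $(z,+1)$. Otherwise, return $(-1,\dots,-1,+1)$.

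Each set $\mathcal B(y,z)$ is invariant under translations of the clusters of $z$. The event that the default is returned ignores row $n$, and is invariant under a common translation of the other rows. The algorithm is therefore shift-invariant, and it always returns two clusters.

Finally, with probability tending to one, all the noise vectors have norm at most $\rho$ and $y=\zeta_1(\zeta_1,\dots,\zeta_m)$ has a retained pattern $(y,z)$. Neither event depends on $c$ or $\theta$. The first $m$ rows then lie in $\mathcal B(y,z)$, with $v=0$, and $\mathrm{err}\le(k+1)/n\le\epsilon$. ∎
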